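# Learning Pomset Recognizers from Sequential Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pomset recognizers are finite algebraic models of fork-join concurrency. The algorithms that learn them submit partial orders to the teacher, whereas a running system only exhibits interleavings. Given a language $K$ of words, we study the series-parallel pomsets that have a linearization in $K$. We (1) prove that they form a recognizable language if and only if $K$ is regular and a bounded number of switches between two threads always suffices to reach $K$, (2) learn the minimal recognizer, whenever it exists, in polynomial time from membership and equivalence queries on words alone, and (3) prove that the existence of a recognizer is undecidable, even when an automaton for $K$ is given.

## 1 Introduction

An execution of a program that forks and joins threads is described by a *series-parallel pomset*, that is, an expression such as $a(bc \parallel d)e$ built from letters by sequential and parallel composition. One pomset stands for many interleavings, called its *linearizations*. A *pomset recognizer* [9] evaluates such expressions in a finite algebra, and so gives a verdict on a pomset without listing its linearizations.

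Van Heerdt et al. [5] showed that pomset recognizers can be learnt from membership queries (MQs) and equivalence queries (EQs). Pommellet et al. [13] gave a more economical algorithm and an implementation. Both algorithms need a teacher that answers questions about pomsets. The conclusion of [13] singles out this requirement as an obstacle: an ordinary oracle processes words, and sending it the linearizations of each query may cause a blow-up.

Let $K$ be the set of words that such a *sequential oracle* accepts, say the faulty runs of a system. The verdict on a pomset is then whether one of its linearizations lies in $K$. We call the resulting pomset language the *lift* $K^\exists$ of $K$. We determine when the lift has a recognizer, and we show that the recognizer can then be learnt without a blow-up.

- **A characterization (Theorem 2).** The lift is recognizable if and only if $K$ is regular and *switch-bounded*. This means that whenever two threads can be interleaved so as to reach $K$, they can do so with a bounded number of switches. A finite model for any number of nested threads thus exists exactly when context bounding, a standard heuristic in program testing, loses nothing for two threads. Branching automata, which are more expressive in general, accept no further lifts.

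- **A learning algorithm (Theorem 5).** If the minimal recognizer of the lift has $n$ states, it can be learnt in polynomial time with at most $n$ EQs and $O(|\Sigma|n^2+n\log m)$ MQs, all about words. Here $m$ bounds the length of counterexamples. In contrast, simulating a single pomset MQ may take $2^{\Omega(\sqrt n)}$ word MQs (Proposition 3).

- **Undecidability (Theorem 7).** No algorithm decides from an automaton for $K$ whether the lift is recognizable. No computable function of the size of this automaton bounds $n$, so the running time of a learner has to be measured against $n$.

### 1.1 Related works

*Context bounding.* Restricting attention to runs with few switches was proposed by Qadeer and Rehof [14] for model checking and by Musuvathi and Qadeer [12] for testing. Under such a bound, a thread can be summarized by the states at which it is suspended and resumed, as in Lal and Reps [8]. The easier direction of our characterization adapts this idea. The main direction is the converse: the existence of any finite compositional summary forces a bound on switches.

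*Trace languages.* Hashiguchi [4] proved that a regular language of finite *rank*, a notion close to a switch bound, has a regular trace closure. His condition is not necessary; see Maarand and Uustalu [10]. Sakarovitch [16] proved that regularity of the trace closure is undecidable in general. Neither fact settles our questions, because a recognizer must also handle every prefix and suffix around a parallel composition (Example 2).

*Constrained linearizations.* Amarilli and Paperman [1] study the complexity of deciding whether a labelled partial order has a linearization in a fixed regular language. They show that it is NP-complete for $(ab)^*$, even on parallel compositions of words. They also observe that accepting every word with certain factors can make sufficiently parallel instances trivial. We use this device in Section 6.

*Learning without an equivalence oracle.* In Section 4.1 we answer EQs by testing the hypothesis against a recursive definition of the target. Similar ideas appear in derandomization [6] and in learning-based verification [18].

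## 2 Preliminary Definitions

### 2.1 Pomsets and recognizers

Let $\Sigma$ be a finite alphabet. The set $\mathrm{SP}$ of *pomsets* consists of the terms built from $\varepsilon$ and the letters with $\cdot$ and $\parallel$. Terms are taken modulo associativity of both operations, commutativity of $\parallel$, and neutrality of $\varepsilon$. Words are the pomsets that can be written without $\parallel$.

A *pomset recognizer* (PR) is a finite set of states with two operations and a neutral element obeying the same laws, a state for each letter, and a set of accepting states. It accepts the pomsets that evaluate to an accepting state. The language of a PR is called *recognizable*.

A *context* $c$ is a pomset over $\Sigma\cup\{\square\}$ with exactly one occurrence of $\square$, and $c[w]$ is obtained by substituting $w$ for it. Given $L\subseteq\mathrm{SP}$, write $w\sim_L w'$ if $c[w]\in L\iff c[w']\in L$ for every context $c$. This relation is a congruence.

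**Theorem 1 (Lodaya and Weil [9]).** *A language $L\subseteq \mathrm{SP}$ is recognizable if and only if $\sim_L$ has finite index. The quotient $\mathrm{SP}/{\sim_L}$ is then its minimal PR.*

### 2.2 Lifts

We write $u ⧢ v$ for the set of shuffles of two words and extend this operation to sets. The linearizations of a pomset are defined by
$$\pi(\varepsilon)=\{\varepsilon\},\quad \pi(a)=\{a\},\quad \pi(w\cdot w')=\pi(w)\pi(w'),\quad \pi(w\parallel w')=\pi(w) ⧢ \pi(w').$$

**Definition 1 (Lift).** The *lift* of $K\subseteq\Sigma^*$ is $K^\exists=\{w\in\mathrm{SP}\mid \pi(w)\cap K\neq\emptyset\}$.

One may instead accept a pomset when all its linearizations lie in $K$. The resulting language is the complement of $(\Sigma^*\setminus K)^\exists$. Complementing a PR only changes its accepting states, so our theorems cover this convention too.

From now on $K$ is fixed and $\sim$ stands for $\sim_{K^\exists}$.

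**Definition 2 (Two-thread language).** For words $x,u,v,y$, the predicate $\langle x,u,v,y\rangle$ holds if $x(u ⧢ v)y$ meets $K$. With a fresh letter $\#$, we put
$$K^{(2)}=\{x\#u\#v\#y\mid \langle x,u,v,y\rangle\}.$$

### 2.3 Profiles

Whatever runs in parallel with the hole of a context can be merged into one thread.

**Lemma 1.** *For every context $c$ there is a set $T_c$ of triples of words such that, for every pomset $w$,*
$$\pi(c[w])=\bigcup_{(x,v,y)\in T_c}x\,(\pi(w) ⧢ v)\,y.$$

*Proof.* We use induction on a term for $c$, starting with $T_\square=\{(\varepsilon,\varepsilon,\varepsilon)\}$. Composing sequentially with a pomset $z$ extends $x$ or $y$ by a word of $\pi(z)$. For a parallel composition with $z$, we use, for each $t\in\pi(z)$, the identity
$$\big(x(\pi(w) ⧢ v)y\big) ⧢ t=\bigcup_{t=t_1t_2t_3}(x ⧢ t_1)\,\big(\pi(w) ⧢ (v ⧢ t_2)\big)\,(y ⧢ t_3).\qquad∎$$

**Definition 3 (Profile).** The *profile* $\mathrm{prof}(Z)$ of $Z\subseteq\Sigma^*$ is the set of triples $(x,v,y)$ such that $\langle x,u,v,y\rangle$ holds for some $u\in Z$. For a pomset $w$, we put $\mathrm{prof}(w)=\mathrm{prof}(\pi(w))$.

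**Lemma 2.**
1. *We have $w\sim w'$ if and only if $\mathrm{prof}(w)=\mathrm{prof}(w')$.*
2. *For any $V\subseteq\Sigma^*$, the profiles of $ZV$, $VZ$ and $Z ⧢ V$ depend on $Z$ only through $\mathrm{prof}(Z)$.*

*Proof.* By Lemma 1, $c[w]\in K^\exists$ if and only if $T_c$ meets $\mathrm{prof}(w)$. Also, $(x,v,y)\in\mathrm{prof}(w)$ if and only if $x(w\parallel v)y\in K^\exists$. These two facts give the first item.

Profiles commute with unions, so for the second item we may assume $V=\{t\}$. A triple $(x,v,y)$ is in $\mathrm{prof}(Zt)$ if and only if $c[z]\in K^\exists$ for some $z\in Z$, where $c=x(\square\, t\parallel v)y$. This holds if and only if $T_c$ meets $\mathrm{prof}(Z)$. The other two cases use $t\,\square$ and $\square\parallel t$ in place of $\square\, t$. ∎

## 3 A Characterization of Recognizable Lifts

### 3.1 Switch bounds

**Definition 4 (Switch bound).** A shuffle of $u$ and $v$ has *at most $r$ rounds* if it can be written $u_1v_1\cdots u_rv_r$ with $u=u_1\cdots u_r$ and $v=v_1\cdots v_r$, where factors may be empty. The language $K$ is *$r$-bounded* if, whenever $\langle x,u,v,y\rangle$ holds, some shuffle $z$ of $u$ and $v$ with at most $r$ rounds satisfies $xzy\in K$. It is *switch-bounded* if it is $r$-bounded for some $r$.

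If $u$ or $v$ has length $\ell$, then all their shuffles have at most $\ell+1$ rounds.

*Example 1.* Let $\Sigma=\{a,b\}$. The language $(ab)^*$ is not switch-bounded, since $a^\ell$ and $b^\ell$ need $\ell$ rounds to reach it. However, $(ab)^*\cup\Sigma^*(aa+bb)\Sigma^*$ is $3$-bounded. Indeed, take two threads of length at least two. Either one of them contains $aa$ or $bb$, or both contain an $a$ and these two letters can be made adjacent within three rounds.

*Example 2.* The lift of $K=(ab)^*(a^*+b^*)$ contains every pomset $a^i\parallel b^j$, and the commutative closure of $K$ is $\Sigma^*$. Yet the lift is not recognizable, since it contains $(a^i\parallel b^j)ab$ exactly when $i=j$.

**Theorem 2.** *For every $K\subseteq\Sigma^*$, the following are equivalent:*
1. *$K^\exists$ is recognizable;*
2. *$K^{(2)}$ is regular;*
3. *$K$ is regular and switch-bounded.*

*If $K^\exists$ has a PR with $n$ states, then $K$ is $16^n$-bounded and $K^{(2)}$ has a deterministic finite automaton (DFA) with $O(n^4)$ states.*

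### 3.2 From switch bounds to recognizers

**Proposition 1.** *If $K$ is $r$-bounded and has a DFA with $q$ states, then $K^\exists$ has a PR with at most $2^{q^{2r}}$ states.*

*Proof.* Let $\delta$ be the transition function and $p_0$ the initial state. Given a pomset $w$, let $S(w)$ be the set of tuples of states $(p_1,p_1',\dots,p_r,p_r')$ for which some word $u_1\cdots u_r\in\pi(w)$ satisfies $\delta(p_i,u_i)=p_i'$ for all $i$.

As $K$ is $r$-bounded, $(x,v,y)\in\mathrm{prof}(w)$ if and only if there are a tuple in $S(w)$ and a factorization $v=v_1\cdots v_r$ such that
$$p_1=\delta(p_0,x),\qquad p_{i+1}=\delta(p_i',v_i)\ \text{ for } i<r,\qquad \delta(p_r',v_ry)\text{ is accepting.}$$
Hence $S(w)$ determines $\mathrm{prof}(w)$. We conclude by Lemma 2 and Theorem 1. ∎

### 3.3 From recognizers to switch bounds

A recognizer tells us that a suitable interleaving exists, but not what it looks like. We use it to move the point at which an interleaving is cut in two. After the move, each half involves only a simple part of one of the threads. Simplicity is measured by Colcombet's form of Simon's factorization forest theorem [17].

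The *positions* of a word $u$ are $0,\dots,|u|$, and $u[i,j]$ is the factor between positions $i$ and $j$.

**Theorem 3 (Ramsey splits [3]).** *Let $h\colon\Sigma^*\to M$ be a morphism to a finite monoid. The positions of any word $u$ can be given levels in $\{1,\dots,|M|\}$ with the following property. If $m_1<\dots<m_k$ have the same level and no position between $m_1$ and $m_k$ has a higher level, then all the factors $u[m_a,m_b]$ with $a<b$ have the same image under $h$, which is idempotent.*

**Proposition 2.** *Let $h\colon\Sigma^*\to M$ be a morphism to a finite monoid such that $\langle x,u,v,y\rangle$ depends on $u$ and $v$ only through $h(u)$ and $h(v)$. Then $K$ is $16^{|M|}$-bounded.*

*Proof.* Fix $u$ and $v$, and give levels to their positions by Theorem 3. The *height* of an interval of positions is the largest level in its interior, or $0$ if the interior is empty.

A *rectangle* is a pair $([i,i'],[j,j'])$ of an interval of $u$ and an interval of $v$, called its *sides*. Its *weight* is the sum of their heights. Each shuffle of $u[i,i']$ and $v[j,j']$ is spelled by a path from $(i,j)$ to $(i',j')$ that increments one coordinate at each step. Such a shuffle $z$ is a *witness* for $(x,y)$ if $xzy\in K$.

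The full rectangle has weight at most $2|M|$, so it suffices to prove the following by induction on $t\ge1$.

> For all $x$ and $y$, if a rectangle of weight at most $t$ has a witness for $(x,y)$, then it has one with at most $4^t$ rounds.

If a side has height $0$, it contains at most one letter, and every shuffle has at most two rounds. This covers the case $t=1$. Assume now that both sides have positive height.

Call *marks* of a side its interior positions of maximal level. Marks will always refer to this rectangle. A subrectangle is *thin* if one of its sides has at most one mark in its interior.

**Step 1: some witness can be cut into at most two pieces that span thin rectangles.** This is clear if the rectangle is itself thin, so suppose that each side has at least two marks. Follow the path of a witness until one coordinate first reaches the second mark of its side. By symmetry, assume that it is the coordinate of $u$.

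Let $m_1<\dots<m_k$ be the marks of $[i,i']$ and let $(m_2,p)$ be the point reached. Then $[j,p]$ contains at most one mark. Put $m=m_{\max(2,k-1)}$, so that $[m,i']$ has at most one mark in its interior. We claim that
$$h(u[i,m])=h(u[i,m_2])\qquad\text{and}\qquad h(u[m,i'])=h(u[m_2,i']).\tag{1}$$
This is trivial if $m=m_2$. Otherwise, both $m_2$ and $m$ lie strictly between $m_1$ and $m_k$. Let $e$ be the common image of the factors between marks. Both sides of the first equation equal $h(u[i,m_1])\,e$, and both sides of the second equal $e\,h(u[m_k,i'])$.

Write the witness as $z_1z_2$, cut at $(m_2,p)$. Then $\langle x,u[i,m_2],v[j,p],z_2y\rangle$ holds. By (1), there is a word
$$z_1'\in u[i,m] ⧢ v[j,p]\quad\text{with}\quad xz_1'z_2y\in K.$$
Now $\langle xz_1',u[m_2,i'],v[p,j'],y\rangle$ holds. By (1) again, there is a word
$$z_2'\in u[m,i'] ⧢ v[p,j']\quad\text{with}\quad xz_1'z_2'y\in K.$$
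So $z_1'z_2'$ is a witness whose path goes through $(m,p)$. The rectangle of $z_1'$ is thin because of its side $[j,p]$, and that of $z_2'$ is thin because of its side $[m,i']$.

**Step 2: lowering the weight.** In each thin rectangle, take a side with at most one interior mark. If it has one, cut the path where it reaches this mark. We obtain at most four consecutive subrectangles, each with a side that has no interior mark. That side has lost height and the other has gained none, so each subrectangle has weight at most $t-1$.

**Step 3: induction.** Apply the induction hypothesis to these subrectangles one after the other. Each time, treat the current pieces to the left as part of $x$ and those to the right as part of $y$. The result is a witness made of at most four pieces with at most $4^{t-1}$ rounds each. ∎

*Proof of Theorem 2.* Suppose that $K^\exists$ has a PR with $n$ states. The predicate $\langle x,u,v,y\rangle$ says that $x(u\parallel v)y$ is accepted, so it depends only on the values of the four words. A DFA that stores these values accepts $K^{(2)}$ with $O(n^4)$ states. Hence 1 implies 2. Proposition 2, applied to the evaluation of words, gives the bound $16^n$.

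If $K^{(2)}$ is regular, so is $K=\{x\mid x\#\#\#\in K^{(2)}\}$. Proposition 2 applies to the syntactic morphism of $K^{(2)}$ restricted to $\Sigma^*$. Hence 2 implies 3. Finally, 3 implies 1 by Proposition 1. ∎

### 3.4 Branching automata

A *branching automaton* [9] is a finite automaton with additional fork and join transitions. Its runs read non-empty pomsets. A run is a letter transition, a concatenation of runs, or a fork into at least two parallel runs followed by a join. Every recognizable language of non-empty pomsets is accepted by a branching automaton, and the converse fails in general [9].

**Corollary 1.** *The language $K^\exists\setminus\{\varepsilon\}$ is accepted by a branching automaton if and only if $K^\exists$ is recognizable.*

*Proof.* Suppose that such an automaton exists. A run on a word uses only letter transitions, so $K$ is regular. So is the part of $K^{(2)}$ in which $u$ or $v$ is empty. If $u$ and $v$ are non-empty words, a run on $x(u\parallel v)y$ uses exactly one fork and one join, both binary. The remaining part of $K^{(2)}$ is therefore a finite union of languages $X\#U\#V\#Y$ with $X,U,V,Y$ regular. Theorem 2 applies. The other direction is the result of [9] just quoted. ∎

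## 4 An Active Learning Algorithm for Sequential Oracles

A *sequential teacher* for a regular language $K$ answers MQs on words. It also answers EQs on DFAs, returning a word on which the hypothesis is wrong if there is one. We use the following result twice.

**Theorem 4 (Angluin [2], Rivest and Schapire [15]).** *There is a learner that stops only after a successful EQ and has the following guarantee. Suppose the target has a minimal DFA with $N$ states over $\sigma$ letters, and counterexamples have length at most $m$. Then the learner returns this DFA in time polynomial in $N$, $\sigma$ and $m$. It asks $O(\sigma N^2+N\log m)$ MQs and at most $N$ EQs, on hypotheses with at most $N$ states.*

A first application yields the minimal DFA $\mathcal A$ of $K$, with $q$ states. The difficulty is to pass from $\mathcal A$ to a PR. It is not enough to run the learners of [5, 13] against $\mathcal A$, because answering a pomset MQ from a DFA is NP-complete in general [1] and their EQs would also have to be answered. We go through $K^{(2)}$ instead.

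### 4.1 An internal teacher for two threads

MQs for $K^{(2)}$ take polynomial time. For all positions $i$ of $u$ and $j$ of $v$, dynamic programming gives the set of states that $\mathcal A$ reaches on $x\,(u[0,i] ⧢ v[0,j])$. It remains to read $y$ from the last set.

For EQs we use a recursive description of $K^{(2)}$. We write $\mathcal H(z)$ for the Boolean verdict of a DFA $\mathcal H$ on $z$.

**Lemma 3.** *A DFA $\mathcal H$ accepts $K^{(2)}$ if and only if it rejects every word that does not contain exactly three letters $\#$ and, for all $x,u,v,y\in\Sigma^*$ and $a,b\in\Sigma$,*
$$\mathcal H(x\#u\#\#y)=\mathcal A(xuy),\qquad \mathcal H(x\#\#v\#y)=\mathcal A(xvy),\tag{2}$$
$$\mathcal H(x\#au\#bv\#y)=\mathcal H(xa\#u\#bv\#y)\ \lor\ \mathcal H(xb\#au\#v\#y).\tag{3}$$
*In time polynomial in $|\mathcal H|$, $q$ and $|\Sigma|$, one can confirm these conditions or find a word on which $\mathcal H$ and $K^{(2)}$ disagree.*

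*Proof.* The language $K^{(2)}$ satisfies the conditions because $au ⧢ bv=a(u ⧢ bv)\cup b(au ⧢ v)$. Conversely, the conditions determine $\mathcal H(x\#u\#v\#y)$ by induction on $|u|+|v|$.

The condition on $\#$ is checked in the product of $\mathcal H$ with a bounded counter. Equations (2) are checked in products of $\mathcal H$ with $\mathcal A$.

For (3), fix $a$ and $b$ and let three copies of $\mathcal H$ read $x$, $u$, $v$ and $y$ together. Between these words, the copies read the following separators.

| | after $x$ | after $u$ | after $v$ |
|---|---|---|---|
| first copy | $\#a$ | $\#b$ | $\#$ |
| second copy | $a\#$ | $\#b$ | $\#$ |
| third copy | $b\#a$ | $\#$ | $\#$ |

Finding a violation of (3) is thus a reachability problem in a graph with $4|\mathcal H|^3$ vertices.

If some condition fails, breadth-first search finds a violation of polynomial length. It involves at most three inputs of $\mathcal H$. Since $K^{(2)}$ satisfies the condition, $\mathcal H$ is wrong on one of them, and MQs for $K^{(2)}$ tell us which. ∎

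The learner of Theorem 4 can therefore be run on $K^{(2)}$ without further access to the system. In the rest of this section, we assume that it has stopped and returned the minimal DFA $\mathcal H$ of $K^{(2)}$. By Theorem 2, $\sim$ then has a finite index $n$.

### 4.2 Representatives for words

**Lemma 4.** *Two words $u$ and $u'$ satisfy $u\sim u'$ if and only if they lead to the same state of $\mathcal H$ from every state reachable by a word of $\Sigma^*\#$.*

*Proof.* As $\mathcal H$ is minimal, the latter condition means that $\langle x,ut,v,y\rangle\iff\langle x,u't,v,y\rangle$ for all words $x,t,v,y$. By Lemma 2, it means that $ut\sim u't$ for all $t$. This is equivalent to $u\sim u'$. ∎

We can thus test $\sim$ on words in polynomial time. Starting from $\varepsilon$, we append letters in breadth-first order and keep each word that is inequivalent to those already kept. This yields a set $U$ of at most $n$ words, each of length less than $n$. Every word $z$ is equivalent to exactly one $\overline z\in U$, which is computable in polynomial time.

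### 4.3 Building the recognizer

Some classes of $\sim$ contain no word, and we describe them by subsets of $U$. We say that $X\subseteq U$ *represents* a pomset $w$ if $\mathrm{prof}(X)=\mathrm{prof}(w)$. Define
$$X\odot Y=\{\overline z\mid z\in XY\},\qquad X\otimes Y=\{\overline z\mid z\in X ⧢ Y\}.$$

**Lemma 5.** *If $X$ and $Y$ represent $w$ and $w'$, then $X\odot Y$ represents $w\cdot w'$ and $X\otimes Y$ represents $w\parallel w'$. Both products, and equality of profiles of subsets of $U$, are computable in polynomial time.*

*Proof.* Two applications of Lemma 2 give $\mathrm{prof}(\pi(w) ⧢ \pi(w'))=\mathrm{prof}(X ⧢ Y)$, and likewise for concatenation. Replacing each word $z$ by $\overline z$ does not change the profile of a set.

The product $X\odot Y$ is computed directly. For $u\in X$ and $v\in Y$, the sets $\{\overline z\mid z\in u[0,i] ⧢ v[0,j]\}$ are computed by dynamic programming, since $\overline{za}=\overline{\overline z a}$ for every letter $a$. This gives $X\otimes Y$.

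Finally, $\langle x,u,v,y\rangle$ is invariant under $\sim$ in each argument. Two profiles are therefore equal as soon as they agree on $U^3$. ∎

**Algorithm 1.** $\mathtt{LearnLift}()$

1. Learn the minimal DFA $\mathcal A$ of $K$ from the sequential teacher.
2. Learn the minimal DFA $\mathcal H$ of $K^{(2)}$ from the internal teacher of Section 4.1.
3. Compute $U$ as in Section 4.2.
4. Let $\mathcal S$ consist of $\{\varepsilon\}$ and the sets $\{\overline a\}$ for $a\in\Sigma$, keeping one set per profile.
5. While some product $X\odot Y$ or $X\otimes Y$ with $X,Y\in\mathcal S$ has a new profile, add it to $\mathcal S$.
6. Return the PR with set of states $\mathcal S$. The neutral element, the letters and the products are sent to the members of $\mathcal S$ that have the corresponding profiles. A state $X$ is accepting if $X\cap K\ne\emptyset$.

## 5 Termination, Correctness and Complexity

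### 5.1 The algorithm $\mathtt{LearnLift}$

**Theorem 5.** *Let $K$ have a minimal DFA with $q$ states, and let the sequential teacher return counterexamples of length at most $m$. Algorithm 1 asks this teacher at most $q$ EQs and $O(|\Sigma|q^2+q\log m)$ MQs. It terminates if and only if $K^\exists$ is recognizable, and it then returns the minimal PR of $K^\exists$. If this PR has $n$ states, then $q\le n$ and the running time is polynomial in $n$, $|\Sigma|$ and $m$.*

*Proof.* Only Line 1 consults the sequential teacher, so the query bounds follow from Theorem 4. If $K^\exists$ is not recognizable, then $K^{(2)}$ is not regular by Theorem 2, and Line 2 never ends.

Suppose that the minimal PR has $n$ states. Its sequential product gives a DFA for $K=K^\exists\cap\Sigma^*$, so $q\le n$. By Theorem 2, the minimal DFA of $K^{(2)}$ has $O(n^4)$ states, and so has every hypothesis of Line 2. By Lemma 3, the internal teacher answers in polynomial time with counterexamples of polynomial length. Lines 1 to 3 thus take polynomial time.

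By Lemma 5, every member of $\mathcal S$ represents a pomset. By Lemma 2, distinct members represent inequivalent pomsets. Hence $|\mathcal S|\le n$, and Line 5 takes polynomial time.

When the loop ends, structural induction shows that every pomset is represented by a member of $\mathcal S$. So $\mathcal S$ is in bijection with $\mathrm{SP}/{\sim}$, and by Lemma 5 this bijection respects both operations. If $X$ represents $w$, then $X\cap K\neq\emptyset$ and $w\in K^\exists$ both say that $(\varepsilon,\varepsilon,\varepsilon)$ lies in their common profile. The output is therefore the minimal PR. ∎

For comparison, the algorithm of [13] asks $O(n(n^2+|\Sigma|)+dn^2)$ MQs on pomsets, where $d$ bounds the depth of counterexamples. For a fixed alphabet, Algorithm 1 asks $O(n^2+n\log m)$ MQs, each of which is a single run of the system.

### 5.2 The cost of linearizing queries

The blow-up anticipated in [13] does occur when a pomset MQ is answered by word MQs, however these are chosen.

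**Proposition 3.** *For every $\ell\geq 1$ there are an alphabet of $2\ell$ letters, a pomset $w$ with $2\ell$ events, and a family of languages whose lifts have PRs with $O(\ell^2)$ states, with the following property. Any deterministic procedure that decides $w\in K^\exists$ from word MQs, for every $K$ in the family, asks at least $2^\ell$ of them in the worst case.*

The proof, given in Appendix A, hides one accepted word among the linearizations of $w$. It keeps the recognizer small by accepting every word that is not a factor of a linearization of $w$.

## 6 Undecidability of Recognizability

Lines 2 to 6 of Algorithm 1 form a semi-decision procedure for the recognizability of a lift. We show that there is no decision procedure.

### 6.1 Tilings and clashes

**Definition 5 (Tile system).** A *$b$-ary tile system* consists of a finite set $\Theta$ and relations $\mathrm{Hor},\mathrm{Ver}_0,\dots,\mathrm{Ver}_{b-1}\subseteq\Theta^2$. A *tiling* is a map $\tau\colon\mathbb N^2\to\Theta$ such that, for all $i,s\in\mathbb N$ and $0\le j<b$,
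$$(\tau(i,s),\tau(i,s+1))\in\mathrm{Hor},\qquad(\tau(i+1,s),\tau(i,bs+j))\in\mathrm{Ver}_j.$$

**Theorem 6 (Kari [7]; see also Margenstern [11]).** *It is undecidable whether a binary tile system has a tiling.*

Kari states this for the binary tessellation of the hyperbolic plane by pentagons. Every finite part of that tessellation embeds in the grid above, and conversely. The two formulations are therefore equivalent by König's lemma.

The problem is also undecidable for $b=16$. Group each cell $(4i+3,s)$ with its descendants in rows $4i$ to $4i+2$, and take the valid labellings of such a group as new tiles. Each constraint then lies within a group, between adjacent groups of a row, or between a group and one of its sixteen children.

A relation on words is *rational* if it is accepted by a nondeterministic two-tape finite automaton. Given a relation $R$, we say that two finite or infinite words *clash* if some finite factor $\alpha$ of the first and some finite factor $\beta$ of the second satisfy $(\alpha,\beta)\in R$.

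**Lemma 6.** *From a $16$-ary tile system, one can compute an alphabet $\Gamma$ and a symmetric rational relation $R\subseteq\Gamma^*\times\Gamma^*$ such that:*
1. *if there is a tiling, then some infinite word $\lambda$ does not clash with itself;*
2. *otherwise, there is an $N\geq1$ such that any two words of length $N$ clash.*

The proof is in Appendix B. Intuitively, row $i$ of the tiling is written at the multiples of $16^i$. A finite automaton cannot locate these positions for every $i$ in one word. It can do so by comparing two suitably shifted words, because they disagree only there.

### 6.2 The reduction

**Theorem 7.** *It is undecidable, given a DFA for $K$, whether $K^\exists$ is recognizable, or equivalently whether $K$ is switch-bounded.*

*Proof.* Take $\Gamma$ and $R$ from Lemma 6. Let $\Sigma=A\cup B$, where $A$ and $B$ are disjoint copies of $\Gamma\times\mathbb Z_3$. We call the second component of a letter its *counter*.

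Let $T_1$ be the set of words $aa'\in AA\cup BB$ in which the counter of $a'$ is not the successor of the counter of $a$. Let $T_2$ be a regular language such that, for $\alpha\in A^*$ and $\beta\in B^*$, the set $\alpha ⧢ \beta$ meets $T_2$ exactly when the projections of $\alpha$ and $\beta$ on $\Gamma^*$ form a pair in $R$. To obtain $T_2$, take a two-tape automaton that reads at most one letter per transition, and view it as an automaton over $A\cup B$. We put
$$K=(AB)^*\ \cup\ \Sigma^*(T_1\cup T_2)\Sigma^*.$$

*Suppose that there is a tiling.* Let $u\in A^\ell$ and $v\in B^\ell$ be copies of the prefix of length $\ell$ of $\lambda$, in which the $t$-th letter has counter $t\bmod 3$. A factor of a shuffle of $u$ and $v$ is a shuffle of a factor of $u$ and a factor of $v$. It therefore lies in neither $T_1$ nor $T_2$. The only shuffle in $K$ is the alternating one, which needs $\ell$ rounds. As $\ell$ is arbitrary, $K$ is not switch-bounded.

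*Suppose that there is no tiling*, and let $N$ be given by Lemma 6. If $u$ or $v$ has length less than $N$, all their shuffles have at most $N$ rounds. Otherwise, let $u'$ and $v'$ be their prefixes of length $N$. There are two cases.

- Some letter $a$ of $u'$ and some letter $a'$ of $v'$ are both in $A$ or both in $B$. Each of $aa'$ and $a'a$ is a factor of some shuffle of $u'$ and $v'$. At least one of them is in $T_1$, since two counters cannot succeed each other modulo $3$.
- One of $u'$ and $v'$ is in $A^N$ and the other is in $B^N$. Their projections clash, so some shuffle of $u'$ and $v'$ has a factor in $T_2$.

In both cases, append the rest of $u$ and then the rest of $v$ to the shuffle found. The result $z$ has at most $N+2$ rounds, and $xzy\in K$ for all $x$ and $y$. So $K$ is $(N+2)$-bounded.

Thus $K$ is switch-bounded exactly when there is no tiling. We conclude by Theorems 2 and 6. ∎

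**Corollary 2.** *Among DFAs whose lift is recognizable, no computable function of the size of the DFA bounds the size of the minimal PR, or the least switch bound.*

*Proof.* A bound on the size of the PR would bound the running time of Lines 2 to 6 of Algorithm 1 whenever they terminate. This would decide recognizability. A computable switch bound would give a bound on the size of the PR by Proposition 1. ∎

## 7 Conclusion and Further Developments

A system observed through its interleavings has a pomset recognizer exactly when its language is regular and switch-bounded. Whenever the recognizer exists, an ordinary sequential teacher suffices to learn it in polynomial time. Whether it exists cannot be decided in advance. Three directions remain open.

- **The optimal switch bound.** We proved that $16^n$ rounds suffice for a recognizer with $n$ states. We do not know whether polynomially many do.

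- **Targets that are not lifts.** Our results concern verdicts that are determined by linearizations. The algorithms of [5, 13] also learn languages such as $\{a\parallel b\}$, whose linearizations are those of $\{ab,ba\}$. Such targets require an oracle that reveals some of the thread structure, and it would be useful to know how little is enough.

- **Implementation.** We have not implemented Algorithm 1 or tried to minimize the degree of its polynomial running time.

## References

1. A. Amarilli, C. Paperman. Topological sorting with regular constraints. ICALP 2018. arXiv:1707.04310.
2. D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation* 75, 1987.
3. T. Colcombet. Factorization forests for infinite words and applications to countable scattered linear orderings. *Theoretical Computer Science* 411, 2010.
4. K. Hashiguchi. Recognizable closures and submonoids of free partially commutative monoids. *Theoretical Computer Science* 86, 1991.
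5. G. van Heerdt, T. Kappé, J. Rot, A. Silva. Learning pomset automata. FoSSaCS 2021.
6. R. Impagliazzo, A. Wigderson. Randomness vs time: derandomization under a uniform assumption. *Journal of Computer and System Sciences* 63, 2001.
7. J. Kari. The tiling problem revisited. MCU 2007. See also: On the undecidability of the tiling problem, SOFSEM 2008.
8. A. Lal, T. Reps. Reducing concurrent analysis under a context bound to sequential analysis. *Formal Methods in System Design* 35, 2009.
9. K. Lodaya, P. Weil. Series-parallel languages and the bounded-width property. *Theoretical Computer Science* 237, 2000.
10. H. Maarand, T. Uustalu. Reordering derivatives of trace closures of regular languages. CONCUR 2019. arXiv:1908.03551.
11. M. Margenstern. The domino problem of the hyperbolic plane is undecidable. *Theoretical Computer Science* 407, 2008.
12. M. Musuvathi, S. Qadeer. Iterative context bounding for systematic testing of multithreaded programs. PLDI 2007.
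13. A. Pommellet, A. Amrane, E. Delaporte, G. Du Prey, O. Peyron. Active learning techniques for pomset recognizers. arXiv, January 2025.
14. S. Qadeer, J. Rehof. Context-bounded model checking of concurrent software. TACAS 2005.
15. R. Rivest, R. Schapire. Inference of finite automata using homing sequences. *Information and Computation* 103, 1993.
16. J. Sakarovitch. The "last" decision problem for rational trace languages. LATIN 1992.
17. I. Simon. Factorization forests of finite height. *Theoretical Computer Science* 72, 1990.
18. A. Vardhan, K. Sen, M. Viswanathan, G. Agha. Actively learning to verify safety for FIFO automata. FSTTCS 2004.

## A Proof of Proposition 3

Let $\Sigma=\{a_i,b_i\mid 1\le i\le\ell\}$ and $w=(a_1\parallel b_1)\cdots(a_\ell\parallel b_\ell)$. Let $F$ be the set of factors of words in $\pi(w)$. The family consists of $K_0=\Sigma^*\setminus F$ and the languages $K_z=K_0\cup\{z\}$ for $z\in\pi(w)$.

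We have $w\notin K_0^\exists$ and $w\in K_z^\exists$, while $K_0$ and $K_z$ differ only on $z$. A correct procedure run on $K_0$ must therefore query all $2^\ell$ words of $\pi(w)$.

By Lemma 2, it remains to count the profiles of pomsets $p$. If some $u\in\pi(p)$ is outside $F$, then $xuvy\notin F$ for all $x,v,y$. The profile of $p$ then contains every triple.

Otherwise, $\pi(p)\subseteq F$. All linearizations of $p$ list the same set $\Lambda$ of letters, each once, by non-decreasing index. There are $O(\ell^2)$ possible sets $\Lambda$, since $\Lambda$ is determined by its letters of least and greatest index. Fix $(x,v,y)$ and $u\in\pi(p)$.

- Whether $x(u ⧢ v)y$ meets $K_0$ depends on $u$ only through $\Lambda$. If $xvy$ contains a letter of $\Lambda$, then every word of this set repeats a letter and lies in $K_0$. Otherwise, note that two words of $F$ with set of letters $\Lambda$ differ by exchanging some pairs $a_i,b_i$ that are both in $\Lambda$. This permutation of $\Sigma$ fixes $x$, $v$ and $y$, and it preserves $F$.
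- The set $x(u ⧢ v)y$ can contain $z$ only if $u$ is the restriction $z|_\Lambda$ of $z$ to the letters of $\Lambda$.

The profile of $p$ is thus determined by $\Lambda$ and, in the case of $K_z$, by whether $z|_\Lambda\in\pi(p)$. There are $O(\ell^2)$ profiles. ∎

## B Proof of Lemma 6

### B.1 The construction

Let $\Gamma=\{1,\dots,15\}\times\{0,\dots,15\}\times\Theta$. The components of a letter are its *digit*, its *index* and its *tile*. We write $\mathrm{dig}(\alpha)$ for the sequence of digits of a word $\alpha$.

A finite or infinite word over $\Gamma$ is *legal* if its letters can be numbered by consecutive integers so that the three conditions below hold. Letters numbered by a multiple of $16$ are called *holes*.

- **(L1)** A letter numbered $m$ that is not a hole has digit $m\bmod16$.
- **(L2)** Two adjacent letters that are not holes have the same index and the same tile.
- **(L3)** Suppose a hole with digit $d$ and tile $\theta$ has left neighbour $(15,j',\theta_l)$ and right neighbour $(1,j,\theta_r)$. Then $j\equiv j'+1\pmod{16}$ and $(\theta_l,\theta_r)\in\mathrm{Hor}$. If $j\ne0$, then moreover $d=j$, $(\theta,\theta_l)\in\mathrm{Ver}_{j-1}$ and $(\theta,\theta_r)\in\mathrm{Ver}_j$.

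A word of length three has at most one numbering modulo $16$ that satisfies (L1). Indeed, given two such numberings, some letter is a hole in neither, and its digit determines both. Hence an infinite word is legal as soon as its factors of length four are, since their numberings agree on overlaps.

Let $\varphi$ be the morphism on digit sequences that maps $d$ to the sixteen-letter word $1\cdot2\cdots15\cdot d$. Let $R_0$ be the set of pairs $(\alpha,\beta)$ for which there are a factorization
$$\alpha=\gamma_0\,\alpha_1\,\gamma_1\,\alpha_2\,\gamma_2\,\alpha_3\,\gamma_3,\qquad\gamma_k\in\Gamma,\quad \alpha_k\in\Gamma^*,$$
and an integer $j\in\{4,\dots,8\}$ such that:

- **(C1)** $\gamma_0\gamma_1\gamma_2\gamma_3$ is not legal;
- **(C2)** $\mathrm{dig}(\gamma_k)\ne j+k$ for $0\le k\le3$;
- **(C3)** $j\cdot\mathrm{dig}(\alpha_1)\cdot(j+1)\cdot\mathrm{dig}(\alpha_2)\cdot(j+2)\cdot\mathrm{dig}(\alpha_3)\cdot(j+3)$ is a factor of $\varphi(\mathrm{dig}(\beta))$.

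A finite transducer can guess the factorization and $j$, check (C1) and (C2), and output the word in (C3). The factor relation and inverses of morphisms are rational. Rational relations are effectively closed under composition, inverse and union. So $R=R_0\cup R_0^{-1}$ is rational, symmetric and computable from the tile system.

### B.2 A tiling yields a word without clashes

Let $\tau$ be a tiling. Every $t\ge1$ is uniquely of the form $16^i(16s+d)$ with $1\le d\le15$. We put
$$\lambda(t)=(d,\ s\bmod16,\ \tau(i,s)),\qquad\rho(t)=d.$$
Since $\rho(16t)=\rho(t)$, the infinite word $\rho=\mathrm{dig}(\lambda)$ is a fixed point of $\varphi$.

For each $i$, the word $\lambda_i=(\lambda(16^im))_{m\ge1}$ is legal when numbered by $m$. Conditions (L1) and (L2) are immediate. The neighbours of the hole $m=16s$ carry the tiles $\tau(i,s-1)$ and $\tau(i,s)$, with indices $s-1$ and $s$ modulo $16$. If $s=16s'+j$ with $1\le j\le15$, then the hole has digit $j$ and tile $\tau(i+1,s')$. This gives (L3).

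Suppose that $(\alpha,\beta)\in R_0$ for two factors $\alpha$ and $\beta$ of $\lambda$. Let $t_0<t_1<t_2<t_3$ be the places of the letters $\gamma_k$ in $\lambda$. The word in (C3) is a factor of $\varphi(\rho)=\rho$. By (C2) and (C3), there is therefore an integer $D$ such that $\rho(t_k+D)=j+k$ for each $k$ and
$$\{t\in[t_0,t_3]\mid\rho(t+D)\ne\rho(t)\}=\{t_0,t_1,t_2,t_3\}.\tag{4}$$

In particular $D\ne0$, so $D=16^iD'$ with $16\nmid D'$. If $16^i\nmid t$, then $\rho(t+D)=\rho(t)$. Hence $t_k=16^im_k$ for some integers $m_k$, and $\rho(m_k+D')=j+k$.

Let $m\in[m_0,m_3]$ be such that neither $m$ nor $m+D'$ is a multiple of $16$. Then $\rho(m)$ and $\rho(m+D')$ are their residues modulo $16$, and these differ. By (4), $m$ is one of the $m_k$. Only two residues of $m$ are excluded here, so $m_{k+1}-m_k\le3$.

Consequently, at least one of $m_k+D'$ and $m_{k+1}+D'$ is not a multiple of $16$. Its residue equals its value under $\rho$, which lies in $[4,11]$. The other is within distance $3$ of it, so it is not a multiple of $16$ either. The two residues are therefore $j+k$ and $j+k+1$, which forces $m_{k+1}=m_k+1$.

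So $\gamma_0\gamma_1\gamma_2\gamma_3$ is a factor of the legal word $\lambda_i$, contradicting (C1). This proves the first item.

### B.3 Long words without clashes yield a tiling

Suppose that for every $N$ some two words of length $N$ do not clash. By König's lemma, there are two bi-infinite words $u$ and $v$ that do not clash. Define the digit sequences
$$z_0=\varepsilon,\qquad z_{i+1}=z_i\cdot1\cdot z_i\cdot2\cdots z_i\cdot15\cdot z_i.$$
By induction, $\varphi^i(d)=z_i\cdot d$ for every digit $d$.

**Extracting the rows.** We construct bi-infinite subsequences $u_i$ of $u$ such that consecutive letters of $u_i$ are separated in $u$ by a factor with digits $z_i$. We construct subsequences $v_i$ of $v$ with the same property, and we show that all these words are legal. We start with $u_0=u$ and $v_0=v$.

Given $u_i$ and $v_i$, the word $v$ has a factor $\beta$ with digits $z_i\cdot d=\varphi^i(d)$ for some $d$. Then $\varphi(\mathrm{dig}(\beta))=z_{i+1}\cdot d$. For every $j\in\{4,\dots,8\}$, this word contains
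$$j\cdot z_i\cdot(j+1)\cdot z_i\cdot(j+2)\cdot z_i\cdot(j+3).$$
Suppose that $u_i$ has an illegal factor $\gamma_0\gamma_1\gamma_2\gamma_3$. Each $\gamma_k$ rules out at most one of the five values of $j$ in (C2), so some value remains. The factor of $u$ from $\gamma_0$ to $\gamma_3$ then forms with $\beta$ a pair of $R_0$, which is impossible.

Hence $u_i$ is legal, and by symmetry so is $v_i$. Let $u_{i+1}$ and $v_{i+1}$ be their sequences of holes. By (L1), consecutive holes are separated in the original words by factors with digits $z_{i+1}$, as required.

**Reading the tiling.** A *block* of $u_i$ consists of the fifteen letters between two consecutive holes. By (L2), it has one index and one tile. By (L3), the tiles of consecutive blocks are related by $\mathrm{Hor}$, and their indices count modulo $16$. The blocks of $u_i$ are thus grouped into *families* of sixteen consecutive blocks with indices $0,\dots,15$.

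By (L3), the fifteen holes inside a family have digits $1,\dots,15$. They are consecutive letters of $u_{i+1}$, so by uniqueness of the numbering they form a block of $u_{i+1}$. Consecutive families give consecutive blocks, so the families of $u_i$ correspond bijectively and in order to the blocks of $u_{i+1}$. By (L3) again, the tile of such a block is related by $\mathrm{Ver}_j$ to the tile of the member of index $j$ of its family, for every $j$.

Given $I\in\mathbb N$, number the blocks of $u_I$ by $0,1,2,\dots$ from an arbitrary starting block, and descend through their families. This gives a valid tiling of rows $0$ to $I$. By König's lemma there is a tiling of $\mathbb N^2$, which proves the second item by contraposition. ∎
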